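# Better Than Cost-Free Communication in Federated Best Arm Identification with Many Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a server and $M$ clients that must find the best arm of every client, and the arm that is best on average, with overall error probability at most $\delta$. A pull costs $1$, a use of an uplink costs $C$, and the downlink is free. Reddy, Karthik and Tan showed that, for small $\delta$, communication need only inflate the cost by a constant factor. We determine the optimal cost, including its leading constant, when $\delta\to0$ and $\ln(1/\delta)=o(M)$. It is $N^*+C\,U^*\ln(1/\delta)$, for two explicit quantities $N^*$ and $U^*$.

The term $N^*$ shows that communication *lowers* the cost of finding the local best arms. A client working alone needs evidence $\ln(M/\delta)$ against every alternative mean vector. After a few messages it needs only $\ln((1+s)/\delta)$, where $s$ is the number of clients close to that alternative. The term $U^*$ does not depend on $M$, so almost all clients never transmit.

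One algorithm, FedCensus, attains both terms without knowing $C$. It is correct on every instance, with no similarity assumption. The matching lower bounds hold for all interactive protocols, with messages of unlimited size.

## 1 Introduction

We study the federated best arm identification problem of Reddy, Karthik and Tan (2023) when the number of clients is large. Each of $M$ clients has its own Gaussian bandit on a common set of $K$ arms. Every client must declare its *local* best arm. The server must declare the *global* best arm, whose mean averaged over the clients is largest. The total cost is the number of pulls plus $C$ times the number of uplink uses.

Their algorithm, FedElim, runs successive elimination at each client and reports to the server at times $1,2,4,\ldots$. Two parts of its cost grow with the federation. Its pulls per client scale with $\ln(M/\delta)$, whereas their lower bound scales with $\ln(1/\delta)$. It also uses the uplinks at least $MK$ times. We determine exactly how much of each is necessary.

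### 1.1 Motivation

Consider a service that tests $K$ designs on a million devices. It wants the best design for each device and the best default design. A device can find its own best design unaided, so communication appears useful only for choosing the default.

This overlooks the requirement that all the answers be correct simultaneously. An isolated device must guard against a million near-ties, even if the population contains none. A few messages can establish which mistakes are possible, and this shortens the experiment on every device. Few messages suffice because a device that is asked to speak only under a stated condition also informs the server by staying silent.

### 1.2 Related Works

Réda, Vakili and Kaufmann (2022) and Chen, Karthik, Tan and Chee (2022) give instance-dependent bounds for federated models as $\delta\to0$ with $M$ fixed. In that limit $\ln M$ is negligible, and all clients take part in communication. Karpov and Zhang (2023) prove an $\Omega(MK)$ bit lower bound for heterogeneous clients in the coordinator model. Their instances have gaps that vanish with $M$, unlike those considered here. Yash, Karamchandani and Ghosh (2025) save pulls when clients form clusters of identical bandits. Their correctness guarantee requires that structure and a known separation parameter.

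The closest precursors of our bound on pulls concern items that follow one of two known distributions. Feige, Raghavan, Peleg and Upfal (1994) showed that the OR of noisy bits needs no union bound. Malloy and Nowak (2014) showed that sequential sparse recovery pays for the logarithm of the sparsity rather than of the dimension. Gu, Li and Xu (2025) found the exact cost of counting noisy bits, which is proportional to $\ln((1+s)/\delta)$ per bit when the minority has size $s$. In our problem the possible distributions form a continuum, their frequencies must be learnt with few messages, and each client chooses its own experiments.

Informative silence is the idea behind censoring sensors (Rago, Willett and Bar-Shalom 1996; Tay, Tsitsiklis and Win 2007), studied for known hypotheses. Chen, Horváth and Richtárik (2022) use data-dependent client participation in federated optimisation. Our uplink bound concerns an unknown population and arbitrary feedback.

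We also use several standard ideas. These are max-min experimental design (Chernoff 1959; Garivier and Kaufmann 2016), pilot-then-verify procedures (Kiefer and Sacks 1963), estimating a count from an extreme random rank (Flajolet and Martin 1985), and the rectangle property of communication protocols.

### 1.3 Contributions

- We show that the optimal number of pulls is $(1+o(1))N^*$, where $N^*$ is a sum of convex programs in which the union bound runs only over the clients actually present.
- We show that the optimal number of uplink uses is $(U^*+o(1))\ln(1/\delta)$. The constant $U^*$ measures how hard it is to detect a reweighting of the clients that changes the global best arm.
- We give one algorithm that attains both bounds, so there is no first-order trade-off between pulls and communication.
- Suppose that $1/\delta$ is at most polynomial in $M$ and $C=o(M)$. Then our *total cost* is smaller, by a constant factor or more, than the *pulls alone* of any algorithm whose clients find their local best arms separately. This includes FedElim with free communication.

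## 2 Notations and Problem Setup

Throughout, $K\ge2$ is fixed, $M\ge2$, and
$$a:=\ln(1/\delta).$$
We write $\|\cdot\|$ for the maximum norm and $\operatorname{dist}$ for the associated distance, with $\operatorname{dist}(x,\emptyset)=\infty$. For an allocation $n\in[0,\infty)^K$, let
$$|n|:=\sum_k n_k,\qquad \|v\|_n^2:=\tfrac12\sum_k n_kv_k^2 .$$

### 2.1 Local and Global Best Arms

Arm $k$ of client $m$ yields independent $\mathcal N(\mu_{k,m},1)$ rewards. The *type* of client $m$ is $\mu_m=(\mu_{1,m},\ldots,\mu_{K,m})$. Let $i(x)$ be the index of the largest coordinate of $x$. The local best arms are $i(\mu_m)$, and the global best arm is $i(\frac1M\sum_m\mu_m)$. The alternatives to a type $x$ are
$$\mathrm{Alt}(x):=\{\lambda\in\mathbb R^K:\lambda_k\ge\lambda_{i(x)}\text{ for some }k\ne i(x)\}.$$

### 2.2 Communication Model

In each time step the server sends arbitrary free messages. Each client then pulls a subset of its arms, possibly empty, and either uses its uplink or stays silent. The server sees who spoke. All parties may randomise. Our algorithm sends one number per uplink use, and our lower bounds allow arbitrary messages.

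### 2.3 Problem Instance and Algorithm

An instance $\boldsymbol\mu\in\mathbb R^{K\times M}$ is *valid* if all its best arms are unique. An algorithm is *$\delta$-PAC* if, on every valid instance, all $M+1$ declarations are made and are correct with probability at least $1-\delta$. Let $N$ be the number of pulls and $U$ the number of uplink uses. The total cost is $N+CU$.

### 2.4 Objective

Correctness is required on all valid instances. We evaluate the cost in the *many-client regime*, defined by the following conditions.

- $M\to\infty$, $\delta=\delta_M\to0$, and $a=o(M)$.
- The types lie in a fixed compact set $S$, each point of which has a unique best arm.
- The distribution of the types converges weakly to a law $\nu$ on $S$ whose mean has a unique best arm $k^*$.

Let $B=\max_{x\in S}\|x\|$. Let $g>0$ be the smallest gap between the two largest coordinates of a point of $S$. Our algorithm is not told $S$, $\nu$ or $C$.

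## 3 The Federated Census Algorithm (FedCensus)

### 3.1 Algorithm-Specific Notations

The algorithm uses an integer $\ell$ and the resolution $\varepsilon=1/\ell$. Lemma 6 supplies thresholds $a_1,a_2,\ldots$ that depend only on $K$. We take the largest $\ell\le\sqrt{\ln a}$ with $a\ge a_\ell$, or $\ell=1$ if there is none. Thus $\ell\to\infty$ slowly as $\delta\to0$. Every empirical mean below uses fresh pulls.

**The test.** Let $Z\subset\mathbb R^K$ be finite, $r>0$ and $\beta\le1/2$. The procedure $\mathrm{Test}(Z,r,\beta)$ has $J=\lceil2\log_2M\rceil$ stages. Put $\alpha_j=r/(j(j+1))$. In stage $j$, the client pulls each arm $\lceil2\alpha_j^{-2}\ln(2^{j+1}K/\beta)\rceil$ times and obtains the vector $y_j$ of empirical means. It quits silently if
$$\operatorname{dist}(y_j,Z)\le3r+2r/j.$$
A client that survives all stages raises an *alarm* by sending $y_J$, which takes $K$ uplink uses. The server waits for the maximal duration of the test.

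**Queries.** A client draws a *symbol* by pulling each arm $\ell^2$ times, clipping the empirical means to $[-6\ell,6\ell]$, and rounding them to the nearest multiples of $\varepsilon$. Let $\mathcal Y$ be the finite set of symbols.

A *query* is a nonempty set $A\subseteq\mathcal Y$. To ask it, the server picks a uniformly random client. The client draws a symbol and sends its index only if the symbol lies in $A$. If symbols have law $p$, we write $p^A$ for the law of the outcome, counting silence as one outcome.

Let $H_i$ be the set of laws $q$ on $\mathcal Y$ with $\sum_yq(y)(y_i-y_k)\le4\varepsilon$ for some $k\neq i$. For strictly positive $p$, define
$$\kappa_\ell(p):=\max_i\max_w\min_{q\in H_i}\sum_Aw_A\frac{\mathrm{KL}(p^A\|q^A)}{p(A)},\tag{1}$$
where $w$ ranges over probability vectors on queries.

### 3.2 Algorithm Description

**Phase 1 (range).** In sweep $t=1,2,\ldots$, the clients run $\mathrm{Test}(\{0\},2^{t-1}\ell,\delta2^{-t-2})$ one after another, and the first alarm ends the sweep. At the first sweep $t$ with no alarm, set $L=6\cdot2^{t-1}\ell$ and end the phase.

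**Phase 2 (global best arm).** If Phase 1 took one sweep, the server runs the following *poll*.

1. Ask the query $\mathcal Y$ exactly $\lceil\sqrt a\rceil$ times. Add one to every symbol count and normalise to obtain $\tilde p$. Give up if $\kappa_\ell(\tilde p)<\varepsilon$.
2. Let $(i,w)$ attain (1) at $\tilde p$. Ask each query $A$
$$n_A=\Big\lceil\frac{(1+\varepsilon)\,a\,w_A}{\kappa_\ell(\tilde p)\,\tilde p(A)}+\sqrt a\Big\rceil$$
times, and let $\hat p_A$ be the empirical law of its outcomes.
3. Declare $i$ if
$$\min_{q\in H_i}\sum_An_A\mathrm{KL}(\hat p_A\|q^A)\ge\ln\frac4\delta+(|\mathcal Y|+1)\sum_A\ln(n_A+1).$$
Otherwise give up.

If no arm has been declared, the server uses a *fallback*. It repeatedly asks a uniformly random client for one reward from each arm. After $n$ replies, it declares the empirical leader if its lead exceeds $2\sqrt{2(1+L^2)\ln(16Kn^2/\delta)/n}$.

**Phase 3 (census).** Set $Z_0=\emptyset$. For $t=1,\ldots,M$, an independently and uniformly chosen client runs $\mathrm{Test}(Z_{t-1},\varepsilon,1/2)$. Its report, if any, is added to $Z_{t-1}$ to form $Z_t$. The server then broadcasts the function
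$$\gamma(\lambda):=\frac1M\sum_{t=1}^M\frac{\mathbf 1\{\operatorname{dist}(\lambda,Z_{t-1})>6\varepsilon\}}{(1+|Z_{t-1}|)^2}.$$
Put $u(\lambda):=a+\ln(1/\gamma(\lambda))$.

**Phase 4 (local best arms).** Each client makes attempts $t=1,2,\ldots$ until it declares an arm. Let $\zeta_t(\lambda):=\sqrt{u(\lambda)+t+3}+\sqrt K$.

1. Pull each arm $t^4$ times to obtain empirical means $y$.
2. Find a vector $n$ of positive integers with least $|n|$ such that $\|x'-\lambda\|_n\ge\zeta_t(\lambda)+t$ whenever $\lambda\in\mathrm{Alt}(y)$ and $\|x'-y\|\le1/t$. If there is none, or if $|n|>2^t$, move to the next attempt.
3. Pull each arm $k$ exactly $n_k$ times to obtain empirical means $y'$. Declare $i(y)$ if $\|y'-\lambda\|_n\ge\zeta_t(\lambda)$ for all $\lambda\in\mathrm{Alt}(y)$.

**Remark 1.** A client of type $\lambda$ is allowed an error probability of order $\delta\gamma(\lambda)$. A region containing $s$ clients is discovered after about $M/s$ steps of the census, so $\gamma$ is about $1/s$ there. The census needs only about one alarm per occupied region, however many clients the region contains.

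## 4 Performance Analysis of FedCensus

This section states the results. Their proofs are in the supplementary material.

**Theorem 1.** *FedCensus is $\delta$-PAC for all $M\ge2$ and $\delta\in(0,1)$. Moreover, fix $K,\delta,B$ and $\Delta>0$. Over valid instances with all $\|\mu_m\|\le B$ and global gaps at least $\Delta$, the expectation $\mathbb E_{\boldsymbol\mu}[U]$ is bounded uniformly in $M$.*

### 4.1 The Two Complexity Terms

**Pulls.** Let $T_m$ be the minimum of $|n|$ over $n\in[0,\infty)^K$ subject to
$$e^{-\|\mu_m-\lambda\|_n^2}\le\delta\quad\text{for all }\lambda\in\mathrm{Alt}(\mu_m),\tag{2}$$
$$\sum_{j:\ \mu_j\in\mathrm{Alt}(\mu_m)}e^{-\|\mu_m-\mu_j\|_n^2}\le\delta.\tag{3}$$
Define
$$N^*(\boldsymbol\mu):=\sum_{m=1}^MT_m.$$
Constraint (2) alone gives $a\,T^*(\mu_m)$, where $T^*$ is the characteristic time of Garivier and Kaufmann (2016). Constraint (3) is a union bound over the clients that are present and have a different best arm.

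**Uplink uses.** Put $d_k(x)=x_{k^*}-x_k$. An *upset* is a density $\rho$ with respect to $\nu$, bounded away from $0$ and $\infty$, with $\int\rho\,d_k\,d\nu<0$ for some $k$. It reweights the population so that $k^*$ is no longer best.

A *trigger* is a measurable function $f:S\to[0,1]$. It instructs a client of type $x$ to reveal $x$ with probability $f(x)$ and otherwise stay silent. Its cost is $\nu(f):=\int f\,d\nu$. Let $\phi(r)=r-1-\ln r$, $s=\int(1-f)\,d\nu$ and $s'=\int(1-f)\rho\,d\nu$. The divergence between the outcomes under $\nu$ and under $\rho\nu$ is
$$D_f^\nu(\rho):=-\int f\ln\rho\,d\nu-s\ln\frac{s'}s=\int f\phi(\rho)\,d\nu+s\,\phi\Big(\frac{s'}s\Big),\tag{4}$$
where the terms involving $s$ vanish if $s=0$. Define
$$\kappa(\nu):=\inf\ \sup_{f:\,\nu(f)>0}\frac{\sum_jv_jD^\nu_f(\rho_j)}{\nu(f)},\qquad U^*(\nu):=\frac1{\kappa(\nu)}.\tag{5}$$
The infimum is over finite families of upsets $\rho_j$ with probability weights $v_j$. If there is no upset, $U^*(\nu)=0$.

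### 4.2 Upper and Lower Bounds

**Theorem 2.** *In the many-client regime, consider any sequence of instances in $S^M$ whose empirical type distributions converge to $\nu$. FedCensus satisfies*
$$\mathbb E_{\boldsymbol\mu}[N]\le(1+o(1))N^*(\boldsymbol\mu),\qquad\mathbb E_{\boldsymbol\mu}[U]\le(U^*(\nu)+o(1))\ln(1/\delta).$$

**Theorem 3.** *In the many-client regime, draw the types independently from laws $\nu_M$ on $S$ that converge to $\nu$. Consider any $\delta$-PAC algorithms, which may depend on $\nu_M$.*

*(i) For every $\eta>0$, we have $N\ge(1-\eta)N^*(\boldsymbol\mu)$ with probability tending to one.*

*(ii) If $\mathbb E_{\boldsymbol\mu}[U]\le u_0\ln(1/\delta)$ with probability tending to one over $\boldsymbol\mu$, then $u_0\ge U^*(\nu)$.*

The instance is drawn at random so that an algorithm cannot have the answer built in and merely verify it. The law $\nu_M$ may be the empirical law of a given instance. In particular, it may contain rare groups of any size.

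### 4.3 Performance with Uplink Cost

**Theorem 4.** *Let $C=C_M\ge0$ be arbitrary, and put*
$$\mathrm{OPT}(\boldsymbol\mu):=N^*(\boldsymbol\mu)+C\,U^*(\nu)\ln(1/\delta).$$
*In the setting of Theorem 3, for any $\eta>0$, no $\delta$-PAC algorithms have $\mathbb E_{\boldsymbol\mu}[N+CU]\le(1-\eta)\mathrm{OPT}(\boldsymbol\mu)$ with probability tending to one. In the setting of Theorem 2, if $U^*(\nu)>0$ or $C=O(M)$, then FedCensus has*
$$\mathbb E_{\boldsymbol\mu}[N+CU]\le(1+o(1))\mathrm{OPT}(\boldsymbol\mu).$$

Call an algorithm *isolated* if each local declaration comes from a single-bandit rule that uses only that client's rewards and private coins. FedElim and its variant that communicates in every step are isolated.

**Proposition 1.** *Let $\boldsymbol\mu\in S^M$ and $\delta\le1/2$. Averaged over orderings of the clients, an isolated $\delta$-PAC algorithm has*
$$\mathbb E[N]\ge\ln\frac M{4.8\,\delta}\ \sum_mT^*(\mu_m).$$
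*In contrast, with $\theta=(2B/(2B+g))^2<1$,*
$$N^*(\boldsymbol\mu)\le\max\Big\{\ln\frac1\delta,\ \theta\ln\frac M\delta\Big\}\sum_mT^*(\mu_m).$$
*If all clients have the same local best arm, then $N^*(\boldsymbol\mu)=\ln(1/\delta)\sum_mT^*(\mu_m)$.*

Thus, if $a=O(\ln M)$, then $O(a)$ messages save $\Omega(M\ln M)$ pulls. The next result relates $U^*$ to the disagreement between local and global preferences. For $k\ne k^*$, let
$$R_k:=\frac{\int\max\{-d_k,0\}\,d\nu}{\int d_k\,d\nu}.$$

**Proposition 2.** *We have $U^*(\nu)=0$ if and only if every $R_k=0$. In general,*
$$\max_{k\neq k^*}\frac{R_k(R_k-1)}2\le U^*(\nu)\le10\sum_{k\ne k^*}(1+R_k)^2 .$$

**Remark 2.** Rescaling all the means leaves $U^*$ unchanged. To first order, small gaps therefore cost pulls, while disagreement among clients costs messages.

## 5 A Numerical Example

We evaluate the constants on the synthetic instance of Reddy, Karthik and Tan, with each of its three clients copied $M/3$ times. Type $j\in\{1,2,3\}$ has mean $0.9$ on arm $j$, mean $0.5$ on arm $4$, and mean $0.1$ on the other two arms. Suppose that $a=o(\ln M)$.

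For type 1, constraint (3) reads
$$\tfrac M3\big(e^{-0.32(n_1+n_2)}+e^{-0.32(n_1+n_3)}\big)\le\delta.$$
Hence $T_m\sim3.125\ln M$. An isolated client must separate $0.9$ from $0.5$, which gives $T^*\ge8/0.4^2=50$.

An upset must give some type mass above $1/2$. Let $\mathrm{kl}$ denote the binary divergence. Averaging over the three single-type triggers and using convexity gives
$$\kappa\ge\mathrm{kl}(\tfrac13,\tfrac12)+2\,\mathrm{kl}(\tfrac13,\tfrac14)\approx0.0914.$$
For equality, put equal weights on upsets approaching the three permutations of $(\frac12,\frac14,\frac14)$. By convexity in $f$, only indicator triggers matter. Sets of one, two and three types give ratios $0.0914$, $0.0849$ and $0.0566$.

| | Pulls, to first order | Uplink uses |
|---|---|---|
| FedElim | at least $50\,M\ln M$ | at least $4M$ |
| FedCensus (optimal) | $3.125\,M\ln M$ | about $10.9\ln(1/\delta)$ |

## 6 Summary and Future Work

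We have determined the optimal total cost of federated best arm identification with many clients. A vanishing fraction of the clients needs to transmit, and their messages reduce the pulls of all the others.

The optimality is to first order. The lower-order terms of FedCensus are large, and its poll is not computationally efficient. Its clients are also tested one at a time, which takes many time steps, although the cost model does not charge for these. A practical algorithm with the same limits remains to be found, as does an analysis with a costly downlink.

# Supplementary Material

The letter $c$ denotes positive constants that may change from line to line. In Lemmas 1 and 2 they depend only on $K$. From Section B onwards they may also depend on $S$ and $\nu$.

## A Proof of Theorem 1

Call stage $j$ of a test *accurate* if $\|y_j-\mu_m\|\le\alpha_j$. By the Gaussian tail bound, it is inaccurate with probability at most $\beta2^{-j}$. Call an alarm *false* if its last stage is inaccurate, and *true* otherwise.

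**Lemma 1.** *Let client $m$ run $\mathrm{Test}(Z,r,\beta)$, and put $\Gamma=1+r^{-2}\ln(K/\beta)$.*

*(i) If $\operatorname{dist}(\mu_m,Z)>6r$, it raises an alarm with probability at least $1-\beta$.*

*(ii) A false alarm has probability at most $\beta/M^2$. A true alarm implies $\|y_J-\mu_m\|\le r$ and $\operatorname{dist}(\mu_m,Z)>2r$.*

*(iii) The number of pulls is at most $cM\Gamma$. Its expectation restricted to the event of no alarm is at most $c\Gamma$.*

*Proof.* The thresholds lie in $[3r,5r]$, and $\alpha_j\le r/2$. This gives (i) and (ii).

The thresholds of stages $j$ and $j+1$ differ by $2\alpha_j\ge\alpha_j+\alpha_{j+1}$. A client can therefore survive stage $j$ and quit at stage $j+1$ only if one of the two is inaccurate. This has probability at most $2^{-j}$. The first $j$ stages take at most $cj^6\Gamma$ pulls. Since $\sum_jj^62^{-j}<\infty$ and $J^6\le cM$, (iii) follows. ∎

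Partition $\mathbb R^K$ into cubes of side $\varepsilon$, and let $G$ be the number of cubes that contain the type of some client. Let
$$s(\lambda):=\#\{m:\|\mu_m-\lambda\|\le8\varepsilon\}.$$

**Lemma 2.** *On every instance, the census has the following properties.*

*(i) $\mathbb E\sum_m\gamma(\mu_m)\le4$.*

*(ii) In expectation it has at most $G+1$ alarms and $cM\ell^2G$ pulls.*

*(iii) There is a random variable $Y\ge0$, determined by the census and the instance, such that $\mathbb EY\le2+3\ln(1+G)$ and*
$$u(\lambda)\le a+\ln(1+s(\lambda))+Y\quad\text{for all }\lambda.$$

*Proof.* (i) By Lemma 1(i), the fraction of clients farther than $6\varepsilon$ from $Z_{t-1}$ is at most twice the conditional probability of an alarm at step $t$. Each alarm enlarges $Z$ by one point. Hence
$$\mathbb E\sum_m\gamma(\mu_m)\le2\,\mathbb E\sum_t\frac{\mathbf 1\{\text{alarm at }t\}}{(1+|Z_{t-1}|)^2}\le2\sum_{j\ge1}j^{-2}<4.$$

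(ii) By Lemma 1(ii), the types behind two true alarms are more than $\varepsilon$ apart. So there are at most $G$ true alarms. The expected number of false alarms is at most $1/M$. The bound on pulls now follows from Lemma 1(iii).

(iii) The term $t=1$ gives $\gamma\ge1/M$. If there is a false alarm, take $Y=\ln M$. This contributes at most $1$ to $\mathbb EY$.

Suppose there is no false alarm. For a cube $Q$ with $s_Q\ge1$ clients, let $t_Q$ be the first step at which one of them is chosen, or $\infty$ if none is. Put
$$X=\max\Big\{0,\ \max_Q\ln\frac M{s_Qt_Q}\Big\}.$$
A union bound gives $P(X>x)\le Ge^{-x}$, so $\mathbb EX\le1+\ln G$.

The indicator in $\gamma(\lambda)$ equals one up to and including the first step at which a client within $7\varepsilon$ of $\lambda$ is chosen. The cube of such a client has $s_Q\le s(\lambda)$. So the indicator equals one for at least $e^{-X}M/(1+s(\lambda))$ steps. Since $|Z_t|\le G$, we may take $Y=X+2\ln(1+G)$. ∎

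Call attempt $t$ of client $m$ *lucky* if $\|y-\mu_m\|\le1/t$ and, should step 3 be reached, $\|y'-\mu_m\|_n\le t$. Given $n$, the variable $2\|y'-\mu_m\|_n^2$ is $\chi^2_K$. Thus, conditionally on the past,
$$P(\text{attempt }t\text{ is unlucky})\le4Ke^{-t^2/K}.\tag{6}$$
By the triangle inequality, a lucky attempt that reaches step 3 makes a declaration.

*Proof of Theorem 1.* **Termination.** Once $2^t\ell\ge\max_m\|\mu_m\|$, every alarm in sweep $t$ is false. The sweep then has an alarm with probability at most $\delta2^{-t}$, so Phase 1 ends almost surely. The poll and the census have bounded length. The fallback ends by the law of large numbers.

In Phase 4, for large $t$, a lucky attempt has a feasible uniform allocation of size $O(t^2)\le2^t$. By (6), every client eventually declares.

**Global error.** By Lemma 1(i), the probability that some type lies outside $[-L,L]^K$ is at most $\sum_t\delta2^{-t-2}=\delta/4$. Suppose that none does.

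If the poll is run, its symbols are independent with a common law $p$. A symbol drawn by client $m$ satisfies $\mathbb E|y_k-\mu_{k,m}|\le2\varepsilon$. Hence $p\in H_i$ whenever $i$ is not the global best arm. The method of types gives
$$P\Big(\sum_An_A\mathrm{KL}(\hat p_A\|p^A)\ge z\ \Big|\ \tilde p\Big)\le e^{-z}\prod_A(n_A+1)^{|\mathcal Y|+1}.$$
So the poll errs with probability at most $\delta/4$.

The fallback observations are sub-Gaussian with variance proxy $1+L^2$. A union bound over arms and sample sizes shows that the fallback errs with probability at most $\sum_n\delta/(8n^2)\le\delta/4$.

**Local error.** A wrong declaration in attempt $t$ implies $\mu_m\in\mathrm{Alt}(y)$, and hence $\|y'-\mu_m\|_n\ge\zeta_t(\mu_m)$. Gaussian concentration gives $P(\chi_K\ge\sqrt K+\sqrt{2z})\le e^{-z}$. Given the census, the error probability in attempt $t$ is therefore at most $\delta\gamma(\mu_m)e^{-t-3}$. Summing over $t$ and $m$ and using Lemma 2(i) gives at most $\delta/4$. The four error terms add up to at most $\delta$.

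**Uplink uses.** We have $G\le(2+2B\ell)^K$, and the length of the poll is bounded in terms of $K$ and $\delta$. The bound on alarms in Phase 1 shows that $\mathbb E L^3$ and the expected number of sweeps are bounded independently of $M$.

Given $L$, the fallback threshold is below $\Delta/2$ after $O(L^2(1+a+\ln L))$ replies. The probability that the lead of the best arm after $n$ replies is at most $\Delta/2$ decays exponentially in $n$. Thus the expected number of replies is at most
$$c(K,B,\Delta)\,L^2(1+a+\ln L).\tag{7}$$
None of these bounds involves $M$. ∎

## B Properties of the Complexity Terms

Let $\mathcal B=[-B-1,B+1]^K$ and
$$h_m:=a+\ln\big(1+\#\{j:\mu_j\in\mathrm{Alt}(\mu_m)\}\big).$$

**Lemma 3.** *Let $\boldsymbol\mu\in S^M$ and $a\ge1$.*

*(i) If $x\in S$ and $\lambda\in\mathrm{Alt}(x)$, then $\|x-\lambda\|\ge g/2$. Hence adding $8z/g^2$ to every $n_k$ raises $\|x-\lambda\|_n^2$ by at least $z$.*

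*(ii) The map $(x,\lambda)\mapsto\|x-\lambda\|_n^2$ is $c|n|$-Lipschitz on $\mathcal B^2$. Clipping $\lambda$ to $\mathcal B$ preserves membership of $\mathrm{Alt}(x)$ and does not increase $\|x'-\lambda\|_n$ for any $x'\in\mathcal B$.*

*(iii) $h_m/c\le T_m\le ch_m$.*

*(iv) As $M\to\infty$, any $o(M)$ clients contribute $o(N^*)$ to $N^*$.*

*Proof.* Parts (i) and (ii) follow from the definitions. In (iii), a uniform allocation gives the upper bound. The lower bound follows from (2) and (3), because $\|x-\lambda\|_n^2\le c|n|$ on $\mathcal B^2$.

For (iv), let $s$ be the number of clients outside the largest group with a common best arm. If $s\ge\sqrt M$, all the $h_m$ are within a factor $2$ of each other. Otherwise the members of that group have equal $h_m$, and the remaining $h_m$ sum to at most $\sqrt M(a+\ln(1+M))=o(Ma)$. In both cases the claim follows from (iii). ∎

**Lemma 4.** *The divergence (4) has the following properties.*

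*(i) It is convex in $f$, and it is convex in $\rho$.*

*(ii) If $|\rho-1|\le t$ and $\rho\ge\rho_0>0$, then $D_f^\nu(\rho)\le2t^2\nu(f)/\rho_0$.*

*(iii) Let $(x,y)$ be a coupling of two laws $P$ and $Q$. Suppose that densities $r_j$ and weights $v_j\ge0$ satisfy $\sum_jv_jD^Q_f(r_j)\le zQ(f)$ for all triggers. Then $\rho_j(x):=\mathbb E[r_j(y)\mid x]$ satisfy $\sum_jv_jD^P_f(\rho_j)\le zP(f)$ for all triggers.*

*Proof.* (i) The function $(s,s')\mapsto s\phi(s'/s)$ is jointly convex, and $s,s'$ are affine in each of $f$ and $\rho$.

(ii) Use $\phi(r)\le(r-1)^2/r$, together with $|s'-s|\le t\min\{\nu(f),s\}$ and $s'\ge\rho_0s$. Each of the two terms in the last expression of (4) is then at most $t^2\nu(f)/\rho_0$.

(iii) Given $f$, put $f'(y)=\mathbb E[f(x)\mid y]$. Then $Q(f')=P(f)$, and the pairs $(f,\rho_j)$ and $(f',r_j)$ have the same $s$ and $s'$. Jensen's inequality gives $\int f\phi(\rho_j)\,dP\le\int f'\phi(r_j)\,dQ$. ∎

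We also use the following observation.

**(F)** *On any instance, valid or not, a $\delta$-PAC algorithm declares some strictly suboptimal arm with probability at most $\delta$.*

Indeed, valid instances are dense, and strictly suboptimal arms remain so under small perturbations. The probability of declaring one of them within $n$ steps is continuous in $\boldsymbol\mu$, so it is at most $\delta$. Now let $n\to\infty$.

*Proof of Proposition 1.* Let $e_m$ be the supremum over types of the error probability of the rule at position $m$. The rules are independent and their types can be chosen separately. By (F), $\prod_m(1-e_m)\ge1-\delta$, and so $\sum_me_m\le2\delta$.

Theorem 1 of Garivier and Kaufmann (2016) implies that a rule with error probability at most $e_m$ on every type makes at least $T^*(x)\ln(1/(2.4e_m))$ expected pulls on type $x$. Averaging over orderings and applying Jensen's inequality proves the first claim.

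Next, let $x,\lambda\in S$ have different best arms. Then $x+t(\lambda-x)\in\mathrm{Alt}(x)$ for some $0<t\le2B/(2B+g)$. Hence
$$\|x-\lambda\|_n^2\ge\theta^{-1}\inf_{\lambda'\in\mathrm{Alt}(x)}\|x-\lambda'\|_n^2.$$
An allocation for which this infimum equals $\max\{a,\theta\ln(M/\delta)\}$ satisfies both (2) and (3). This proves the second claim. If all local best arms agree, the sum in (3) is empty. ∎

*Proof of Proposition 2.* If every $R_k=0$, there is no upset. If $R_k>0$, a density proportional to $\mathbf 1\{d_k<0\}+\eta$ is an upset for small $\eta>0$. Then $\kappa<\infty$ by Lemma 4(ii).

If $R_k>1$, take $\rho=1+(\mathbf 1\{d_k<0\}-\nu(d_k<0))/R_k$. Then
$$\int\rho\,d_k\,d\nu=-\frac{\nu(d_k<0)}{R_k}\int d_k\,d\nu<0.$$
Lemma 4(ii), with $t=1/R_k$ and $\rho_0=1-1/R_k$, gives $\kappa\le2/(R_k(R_k-1))$. This proves the lower bound on $U^*$.

For the upper bound, convexity lets us merge the upsets in (5) so that there is at most one, $\rho_k$, for each arm $k$. Put $t_k=1/(2(1+R_k))$. Since $e^{2t_k}\le1+1/R_k$, the bound $|\ln\rho_k|\le t_k$ almost everywhere would force $\int\rho_kd_k\,d\nu\ge0$.

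So $|\ln\rho_k|>t_k$ on a set of positive measure. On this set,
$$\phi(\rho_k)\ge t_k^2/2-t_k^3/6\ge\frac1{10(1+R_k)^2}.$$
Using its indicator as the trigger, the supremum in (5) is at least
$$\max_k\frac{v_k}{10(1+R_k)^2}\ge\frac1{10\sum_k(1+R_k)^2}.\qquad∎$$

## C Proof of Theorem 2

**Lemma 5.** *In the many-client regime, Phase 4 makes at most $(1+o(1))N^*(\boldsymbol\mu)$ expected pulls, uniformly over $\boldsymbol\mu\in S^M$.*

*Proof.* Condition on the census. Write $x=\mu_m$ and $h=h_m$, and let $n^*$ attain $T_m$. Take $M$ so large that $16\varepsilon<\min\{g,1\}$.

Consider a lucky attempt $t\ge\ell$. Then $\mathrm{Alt}(y)=\mathrm{Alt}(x)$, and each $x'$ in step 2 is within $2\varepsilon$ of $x$. Fix $\lambda\in\mathrm{Alt}(x)$. The $s(\lambda)$ clients near $\lambda$ have the same unique best arm as $\lambda$, so their types lie in $\mathrm{Alt}(x)$.

Apply (3) if $s(\lambda)\ge1$, and (2) if $s(\lambda)=0$. With Lemma 3(ii) and (iii), this gives
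$$\|x'-\lambda\|_{n^*}^2\ge a+\ln(1+s(\lambda))-1-c\varepsilon h\ge u(\lambda)-Y-1-c\varepsilon h.$$
Also $u(\lambda)\le h+Y$, so
$$(\zeta_t(\lambda)+t)^2\le u(\lambda)+\varepsilon(h+Y)+c\ell t^2.$$
Since $\|x'-\lambda\|\ge g/4$, adding $c(\varepsilon h+Y+\ell t^2)$ to every coordinate of $n^*$ and rounding up gives a feasible vector in step 2. Therefore
$$|n|\le T_m+c(\varepsilon h+Y+\ell t^2).\tag{8}$$

Put $t_0=\lceil2\log_2(h+Y)\rceil$. For large $M$, we have $t_0\ge\ell$, and (8) is at most $2^t$ for all $t\ge t_0$. So the last attempt $\tau$ is no later than the first lucky attempt from $t_0$ onwards. By (6), $\mathbb E\tau^5\le ct_0^5$.

There are three contributions to the pulls.

- Step 1 takes at most $K\tau^5$ pulls in total.
- Step 3 of the unlucky attempts takes at most $\sum_t2^t\cdot4Ke^{-t^2/K}\le c$ expected pulls.
- At most one lucky attempt reaches step 3. It takes at most $2^\ell$ pulls if $t<\ell$, and otherwise obeys (8).

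Since $\ell\le\sqrt{\ln a}$, their sum has conditional expectation at most $T_m+o(h)+cY$. Finally, $G=O(\ell^K)$, so $\mathbb EY=o(a)$. Sum over $m$ and use Lemma 3(iii). ∎

In the next lemma, $\ell$ and $a$ are treated as independent parameters of the poll.

**Lemma 6.** *For each $\ell$ there is $a_\ell$, depending only on $K$ and $\ell$, with the following property. Suppose that $a\ge a_\ell$, all types lie in $[-6\ell,6\ell]^K$, and the symbol law satisfies $\kappa_\ell(p)\ge2\varepsilon$. Then the poll makes at most $a^2$ pulls and gives up with probability at most $\varepsilon^3$. Its expected number of uplink uses is at most $(1+\varepsilon)a/\kappa_\ell(p)+\varepsilon a$.*

*Proof.* Fix $\ell$. Since $\tilde p(A)\ge1/(\lceil\sqrt a\rceil+|\mathcal Y|)$, the poll always asks $O(a^{3/2})$ queries. This proves the bound on pulls for large $a$.

For weights $b_A\ge0$ and outcome laws $P_A$, put
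$$\Psi_i(b,P)=\min_{q\in H_i}\sum_Ab_A\mathrm{KL}(P_A\|q^A),$$
with $0\cdot\infty=0$. This function is lower semicontinuous because $H_i$ is compact. Mixing $q$ with the uniform law keeps it in $H_i$, so $\Psi_i$ also equals the infimum over strictly positive $q\in H_i$. It is therefore upper semicontinuous too. Hence $\Psi_i$ is continuous, and $\kappa_\ell$ is continuous at strictly positive laws.

The possible symbol laws lie in a compact set of strictly positive laws. If the lemma failed, it would fail along a sequence with $a\to\infty$ and $p\to p_\infty$, where $p_\infty$ is strictly positive and $\kappa_\ell(p_\infty)\ge2\varepsilon$.

Along this sequence, $\tilde p$ lies outside any fixed neighbourhood of $p_\infty$ with probability $e^{-\Omega(\sqrt a)}$. This is negligible against $O(a^{3/2})$. So the expected number of uplink uses is
$$\lceil\sqrt a\rceil+\mathbb E\sum_An_Ap(A)=(1+\varepsilon+o(1))\frac a{\kappa_\ell(p)}.$$

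The ratios $n_A/a$ are bounded with probability tending to one. By construction, $\Psi_i((n_A/a),(\tilde p^A))\ge1+\varepsilon$. Since $n_A\ge\sqrt a$, we have $\hat p_A-\tilde p^A\to0$ in probability. By uniform continuity on compact sets, the statistic in step 3 exceeds $(1+\varepsilon/2)a$ with probability tending to one. The threshold is $a+O(\ln a)$, so the probability of giving up tends to zero. This contradicts the assumed failure. ∎

Let $W_1$ denote the Wasserstein distance for the norm $\|\cdot\|$.

**Lemma 7.** *Suppose that $\ell\to\infty$ and that $p$ is a strictly positive law on $\mathcal Y$ with $W_1(p,\nu)\to0$. Then $\liminf\kappa_\ell(p)\ge\kappa(\nu)$.*

*Proof.* Suppose that $\kappa_\ell(p)<z$ along a subsequence. We show that $\kappa(\nu)\le z$.

Consider the convex hull of the vectors $(\mathrm{KL}(p^A\|q^A)/p(A))_A$, over strictly positive $q\in H_{k^*}$. By the minimax theorem, it contains a vector with all coordinates below $z$. Use convexity to merge the laws that satisfy the defining inequality of $H_{k^*}$ for the same arm. We obtain probability weights $v_k$ and densities $r_k=q_k/p$, for $k\ne k^*$, with
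$$\sum_yp(y)r_k(y)d_k(y)\le4\varepsilon,\qquad\sum_kv_kD_f^p(r_k)\le z\,p(f).\tag{9}$$
The second inequality holds for indicator triggers, and hence for all triggers by Lemma 4(i).

Singleton triggers give $v_k\phi(r_k(y))\le z$. Fix $0<\eta<1/K$ and discard the arms with $v_k<\eta$. The remaining weights sum to at least $1-K\eta$. The remaining densities take values in an interval $[r_-,r_+]\subset(0,\infty)$ that depends only on $z/\eta$.

Couple $x\sim\nu$ and $y\sim p$ optimally, and put $\rho_k(x)=\mathbb E[r_k(y)\mid x]$. By Lemma 4(iii), the second inequality in (9) transfers to $\nu$ and the $\rho_k$. The first gives
$$\int\rho_kd_k\,d\nu\le4\varepsilon+2r_+W_1(p,\nu)=o(1).$$
If $R_k=0$, the left side is at least $r_-\int d_k\,d\nu>0$. So for large $\ell$, every remaining arm has $R_k>0$.

For each arm with $R_k>0$, fix an upset $\rho_k^\circ$ with $\int\rho_k^\circ d_k\,d\nu<0$, independently of $\ell$ and $\eta$. For large $\ell$, the mixture $(1-\eta)\rho_k+\eta\rho_k^\circ$ is an upset for every remaining arm. Renormalising the weights and using Lemma 4(i) and (ii), we get
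$$\kappa(\nu)\le\frac z{1-K\eta}+c\eta.$$
Let $\eta\to0$. ∎

*Proof of Theorem 2.* For large $M$ we have $\ell\ge B$, and the global gaps are bounded away from zero.

In Phase 1, the probability of more than $j$ sweeps is at most $\delta^j2^{-j(j+1)/2}$. The phase therefore has $o(1)$ expected uplink uses. By Lemma 1(iii), it has $O(M(1+a/\ell^2))=o(Ma)$ expected pulls. By (7), a fallback that follows more than one sweep contributes $O(\delta\ell^3a)=o(1)$ to both expectations.

The symbol law satisfies $W_1(p,\nu)\le2K\varepsilon+o(1)\to0$. By Lemma 7 and Proposition 2, $\liminf\kappa_\ell(p)\ge\kappa(\nu)>0$. Lemma 6 now bounds the expected uplink uses of the poll by $(U^*+o(1))a$, and its pulls by $a^2=o(Ma)$. A fallback that follows the poll contributes $O(\varepsilon^3\ell^2a)=o(a)$.

By Lemma 2, the census has $O(\ell^K)=o(a)$ expected uplink uses and $O(M\ell^{K+2})=o(Ma)$ expected pulls. Phase 4 uses no uplink, and Lemma 5 bounds its pulls. Since $N^*\ge Ma/c$, the theorem follows. ∎

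## D Proof of Theorem 3

Let $P$ denote the joint law of the instance and the run. With probability tending to one, the instance is valid, its global best arm is $k^*$, and all declarations are made and are correct.

### Part (i)

Fix a small $\eta>0$. The constants $c$ below do not depend on $\eta$. Let $n_m$ be the vector of pull counts of client $m$ at the last declaration of the run. Let $W_{k,m}(n)$ be the sum of the first $n$ noise terms of its arm $k$. The log-likelihood ratio of its rewards between $\mu_m$ and $\lambda$ is
$$\Lambda_m(\lambda)=\|\mu_m-\lambda\|_{n_m}^2+\sum_k(\mu_{k,m}-\lambda_k)W_{k,m}(n_{k,m}).$$
We collect four estimates and then show that most $n_m$ nearly satisfy (2) and (3).

**(a) Noise.** By Kolmogorov's inequality and Lemma 3(iii), except with probability $c/(\eta^2a)$,
$$\max_k\max_{n\le T_m}|W_{k,m}(n)|\le\eta h_m.$$

**(b) Single alternatives.** Choose a finite set $\mathcal N\subset\mathcal B$ of points with unique best arms and the following property. Whenever $k$ is a maximal coordinate of $\lambda\in\mathcal B$, some point of $\mathcal N$ within $\eta$ of $\lambda$ has best arm $k$.

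Let $\lambda\in\mathcal N$ with $i(\lambda)\ne i(\mu_m)$. Replacing $\mu_m$ by $\lambda$ and using (F), we get
$$P\big(\text{all declarations correct},\ \Lambda_m(\lambda)<(1-\eta)a\ \big|\ \boldsymbol\mu\big)\le e^{(1-\eta)a}\delta=e^{-\eta a}.$$
So on correct runs, $\Lambda_m(\lambda)\ge(1-\eta)a$ for all such $\lambda$, except with probability $|\mathcal N|e^{-\eta a}$.

**(c) Posterior errors.** Let $\mathcal D$ be the event that all declarations are made. On $\mathcal D$, condition on all coins and on all rewards observed up to the last declaration. The prior and the likelihood both factorise, so the types are conditionally independent.

Let $e_m$ be the conditional probability that client $m$ is wrong. By (F),
$$\delta\ge\mathbb E\Big[\mathbf 1_{\mathcal D}\Big(1-\prod_m(1-e_m)\Big)\Big]\ge\tfrac12\mathbb E\Big[\mathbf 1_{\mathcal D}\min\Big\{1,\sum_me_m\Big\}\Big].$$
Thus, with probability tending to one, $\sum_me_m\le\delta e^{\eta a}$. In that case, all but $Me^{-\eta a}$ clients have $e_m\le\delta e^{2\eta a}/M$.

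**(d) Counts.** Partition $S$ into finitely many cells of diameter at most $\eta$, each with a single best arm. By Markov's inequality, with probability tending to one, every cell $Q$ contains at most $e^{\eta a}M\nu_M(Q)$ clients.

**Conclusion.** By Markov's inequality again, with probability tending to one, the run is correct, (d) holds, and all but $o(M)$ clients satisfy (a), (b) and (c). Consider such a client, and suppose that $|n_m|\le T_m$. By (a),
$$\big|\Lambda_m(\lambda)-\|\mu_m-\lambda\|_{n_m}^2\big|\le c\eta h_m\quad\text{for all }\lambda\in\mathcal B.$$
By (b) and Lemma 3(ii), it follows that $\|\mu_m-\lambda\|_{n_m}^2\ge a-c\eta h_m$ on $\mathrm{Alt}(\mu_m)$.

The client declared $i(\mu_m)$, so Bayes' rule gives
$$e_m=\frac{\int_{\mathrm{Alt}(\mu_m)}e^{-\Lambda_m}\,d\nu_M}{\int e^{-\Lambda_m}\,d\nu_M}\ge e^{-c\eta h_m}\int_{\mathrm{Alt}(\mu_m)}e^{-\|\mu_m-\lambda\|_{n_m}^2}\,d\nu_M(\lambda).$$
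Combining this with (c), (d) and Lemma 3(ii), we obtain
$$\sum_{j:\ \mu_j\in\mathrm{Alt}(\mu_m)}e^{-\|\mu_m-\mu_j\|_{n_m}^2}\le\delta e^{c\eta h_m}.$$

By Lemma 3(i), adding $c\eta h_m$ to every coordinate of $n_m$ makes it satisfy (2) and (3). Hence $|n_m|\ge(1-c\eta)T_m$. This also holds trivially if $|n_m|>T_m$. Summing over these clients and using Lemma 3(iv) gives $N\ge(1-c\eta-o(1))N^*$. Since $\eta$ is arbitrary, (i) follows.

### Part (ii)

We may assume that $\kappa(\nu)<\infty$. Fix $z>\kappa(\nu)$ and a weighted finite family of upsets whose value in (5) is at most $z$. Transfer it to $\nu_M$ by Lemma 4(iii), using an optimal coupling. The resulting densities $\rho_j$ satisfy
$$\sum_jv_jD_f^{\nu_M}(\rho_j)\le z\,\nu_M(f)\quad\text{for all }f.\tag{10}$$

Let $P_j$ be the law of the experiment when the types are drawn independently from $\rho_j\nu_M$. Since $W_1(\nu_M,\nu)\to0$, for large $M$ some arm beats $k^*$ in the mean of $\rho_j\nu_M$ by a fixed margin. Hoeffding's inequality, (F) and $a=o(M)$ give
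$$P_j(\text{the server declares }k^*)\le\delta+e^{-\Omega(M)}\le2\delta.\tag{11}$$

**Halting the run.** Fix a large constant $\xi$. Within each time step, let the clients take their turns to speak in order of index. Halt the run when the server declares or when $\lceil\xi a\rceil$ distinct clients have spoken. Let $V$ be the set of clients that speak in the halted run, and let $F$ be the event that it ends with the declaration $k^*$. The hypothesis and Markov's inequality give
$$\mathbb E|V|\le(u_0+o(1))a,\qquad P(F)\ge1-u_0/\xi-o(1).\tag{12}$$

**Each client faces a trigger.** Let $\omega_m$ consist of the type, reward sequences and coins of client $m$. Let $\omega_0$ consist of the server's coins. These variables are independent and determine the run.

Fix all of them except $\omega_m$, and let $f_m(x)$ be the probability that $m\in V$ given $\mu_m=x$. Then $f_m$ is a trigger that depends only on the fixed variables. Define
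$$\Theta_{m,j}=\begin{cases}\rho_j(\mu_m),&m\in V,\\[4pt]\dfrac{\int(1-f_m)\rho_j\,d\nu_M}{\int(1-f_m)\,d\nu_M},&m\notin V.\end{cases}$$
Integrating first over $\omega_m$ and using (4), we get
$$\mathbb E[-\ln\Theta_{m,j}]=\mathbb E\,D_{f_m}^{\nu_M}(\rho_j),\qquad P(m\in V)=\mathbb E\,\nu_M(f_m).\tag{13}$$

**The likelihood ratio factorises.** We claim that
$$P_j(E)=\mathbb E\Big[\mathbf 1_E\prod_m\Theta_{m,j}\Big]\quad\text{for }E\in\{F,F^c\}.\tag{14}$$
Fix a set $V_0$, the coins $\omega_0$, and $(\omega_m)_{m\in V_0}$. Consider the halted run in which the clients outside $V_0$ are muted. For $m\notin V_0$, let $E_m$ be the set of values of $\omega_m$ for which client $m$ would never try to speak in this run.

We have $V=V_0$ exactly when every member of $V_0$ speaks in the muted run and $\omega_m\in E_m$ for all $m\notin V_0$. In that case the two runs have the same messages, so $\mathbf 1_E$ is determined by the fixed variables. Moreover, if only $\omega_m$ is changed for some $m\notin V_0$, then that client stays silent exactly when the new value lies in $E_m$. Therefore $\Theta_{m,j}=\mathbb E[\rho_j(\mu_m)\mid\omega_m\in E_m]$ for $m\notin V_0$.

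Now $dP_j/dP=\prod_m\rho_j(\mu_m)$. By independence, this product and $\prod_m\Theta_{m,j}$ have the same integral over $\prod_{m\notin V_0}E_m$. Integrating over the fixed variables and summing over $V_0$ proves (14).

**Conclusion.** Apply Jensen's inequality on $F$ and on $F^c$. By (14) and (11),
$$\sum_m\mathbb E[-\ln\Theta_{m,j}]\ge\mathrm{kl}(P(F),P_j(F))\ge P(F)\ln\frac1{2\delta}-\ln2.$$
Average over $j$ with weights $v_j$. By (10) and (13), the left side is then at most $z\,\mathbb E|V|$. Using (12) and dividing by $a$ gives $zu_0\ge1-u_0/\xi$. Let $\xi\to\infty$ and $z\downarrow\kappa(\nu)$. ∎

## E Proof of Theorem 4

Theorem 2 bounds the expected total cost of FedCensus by $\mathrm{OPT}+o(N^*)+o(Ca)$. The last term is $o(\mathrm{OPT})$ if $U^*>0$. It is also $o(\mathrm{OPT})$ if $C=O(M)$, because $N^*\ge Ma/c$.

For the converse, Theorem 3(i) implies that $\mathbb E_{\boldsymbol\mu}[N]\ge(1-\eta/2)N^*$ with probability tending to one over $\boldsymbol\mu$. Suppose that $\mathbb E_{\boldsymbol\mu}[N+CU]\le(1-\eta)\mathrm{OPT}$ also holds with probability tending to one. On the intersection of these events,
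$$C\,\mathbb E_{\boldsymbol\mu}[U]<(1-\eta)\,C\,U^*a.$$
This is impossible if $CU^*=0$, and otherwise it contradicts Theorem 3(ii). ∎
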